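\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pparagraph}{\noindent\textbf}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Coordinate Descent for Best Subset Selection:\\ Convergence for Every Design and the Necessity of Spacer Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate descent (CD) with exact coordinate minimization is a standard tool for $L_0$-regularized least squares. Hazimeh and Mazumder proved that cyclic CD converges to a coordinate-wise minimum when auxiliary ``spacer steps'' are inserted on a prescribed schedule. Unless a ridge penalty is present, their theorem also restricts the design and the initialization. In this paper, we remove both restrictions, allow any order that keeps visiting every coordinate, and allow the spacer steps to be arbitrarily rare. The result follows from a criterion that is valid for all data: exact CD converges to a coordinate-wise minimum if and only if one of its limit points is stationary. The criterion also shows that randomized CD converges almost surely without spacer steps. For the cyclic order, the spacer steps cannot be dropped in general. Plain cyclic CD always converges with $p\le4$ features, and it converges for almost every design. For every $p\ge5$, however, there are nearly orthogonal designs on which, started at or near zero, it changes its support in every cycle and has no stationary limit point.
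\end{abstract}

\section{Introduction}
Sparse linear models are a basic tool for data sets with many features, and the most direct way to fit one is to charge a price for each feature used. Given a response $y\in\R^n$ and a model matrix $X\in\R^{n\times p}$ whose columns $X_1,\dots,X_p$ have unit $L_2$-norm, we study the problem
\begin{equation}\label{problem}
\min_{\beta\in\R^p}~F(\beta):=f(\beta)+\lambda_0\|\beta\|_0,\qquad
f(\beta):=\tfrac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,
\end{equation}
where $\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$. Large instances are commonly handled by coordinate descent (CD), as in the toolkit \texttt{L0Learn} of Hazimeh and Mazumder~\cite{HM}. Minimizing $F$ \emph{exactly} in each coordinate gives a more selective class of fixed points than damped updates do. It also makes the analysis harder, because a coefficient can jump in or out of the support while $F$ barely changes.

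The main theorem of \cite{HM} (Theorem~2 in the arXiv version, whose numbering we use) deals with this difficulty by adding spacer steps to cyclic CD. It states that the support stabilizes and the iterates converge to a coordinate-wise (CW) minimum. When $\lambda_2=0$, it needs two assumptions:
\begin{itemize}[leftmargin=3em]
\item[(A1)] any $\min\{n,p\}$ columns of $X$ are linearly independent;
\item[(A2)] if $p>n$, the initial point satisfies $F(\beta^0)\le\min_\beta f(\beta)+\lambda_0n$.
\end{itemize}
Assumption (A1) rules out duplicated features and other small linear dependencies, which are common with categorical or sparse data. For the pure $L_0$ problem with $p>n$, the two assumptions rule out the start $\beta^0=0$ whenever $\lambda_0<\|y\|^2/(2n)$. The spacer steps are presented in \cite{HM} as a device for the proof, which leaves open whether the algorithm needs them. We show that (A1), (A2), the cyclic order and the schedule of the spacer steps can all be removed, whereas the spacer steps themselves cannot.

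\pparagraph{Current Landscape and Related Work:}
Convergence results for CD with a discontinuous thresholding rule fall into two groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Damped Updates}: A shortened step or a proximal term makes every change of support lower $F$ by a fixed amount. This approach is used for random CD in \cite{PN}, for $L_q$ penalties with $0<q<1$ in \cite{ZPL}, and for cyclic CD with general losses in \cite{DHM}. The last of these assumes a ridge penalty, or restricted strong convexity together with a condition on $\beta^0$. The limits of damped methods need not be CW minima.
\item \textbf{Exact Updates}: For $L_q$ penalties, cyclic CD is analyzed in \cite{MS} under a restricted isometry condition; see \cite[Section~1.3]{ZPL} for an account of this result and of an earlier conditional result for $L_0$. For Problem~\eqref{problem}, the theorem of \cite{HM} is the strongest that we know. Its spacer steps have since been adapted to Bayesian networks in \cite{XKST}, assuming a positive definite sample covariance. Powell~\cite{Powell} showed that exact CD can cycle on a differentiable nonconvex function, but his examples are not of the form~\eqref{problem}.
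\end{itemize}
Our analysis uses the finite length of products of projections \cite{GT} and an induction on the number of projections that goes back to \cite{Prager,AA}. The estimate behind our rate is a known bound for the Gauss--Seidel method \cite{Oswald,OZ}. We include proofs of the versions that we need.

\pparagraph{Contributions:} Our results are as follows.
\begin{enumerate}[leftmargin=*]
\item We prove the conclusion of \cite[Theorem~2]{HM} for every design, initialization and order of the coordinates, and for any infinite schedule of spacer steps. Randomized CD needs no spacer steps (Theorem~\ref{thm:main}). The asymptotic linear rate also holds without assumptions (Theorem~\ref{thm:rate}).
\item We give a necessary and sufficient condition for the convergence of exact CD (Theorem~\ref{thm:criterion}). It comes from a second descent function, which moves only when the support changes.
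\item We show that cyclic CD without spacer steps converges on all instances with $p$ features if and only if $p\le4$. We also show that the instances on which it fails are exceptional (Theorems~\ref{thm:plain} and~\ref{thm:example}).
\end{enumerate}

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$, $e_j$ for the $j$th canonical basis vector, and $\Supp(\beta)=\{j:\beta_j\ne0\}$. The function $\sign$ acts entrywise, with $\sign(0)=0$. We work with the rescaled quantities
\begin{gather*}
d=1+2\lambda_2,\qquad t=\sqrt{2\lambda_0/d},\qquad \kappa=\lambda_1/d,\qquad \tau=t+\kappa,\\
b=X^Ty/d,\qquad W=(I-X^TX)/d,\qquad G=I-W=(X^TX+2\lambda_2I)/d.
\end{gather*}
Thus $W$ is symmetric with zero diagonal, and $G$ is positive semidefinite with unit diagonal. The principal submatrix of $G$ indexed by $S$ is $G_S$. Finally, we set
\[
z(\beta)=b+W\beta,\qquad g(\beta)=\beta-z(\beta)+\kappa\sign(\beta)=G\beta-b+\kappa\sign(\beta).
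\]
Note that $z_j(\beta)$ does not depend on $\beta_j$, and that $\nabla_jf(\beta)=d\,g_j(\beta)$ for $j\in\Supp(\beta)$.

All lemmas and theorems are proved in the appendix.

\section{Necessary Optimality Conditions}
We recall two classes of local minima from \cite{HM}.

\begin{definition}[Stationary Solution, CW Minimum]
A vector $B$ is a stationary solution of Problem~\eqref{problem} if $g_j(B)=0$ for all $j\in\Supp(B)$. It is a CW minimum if $F(B)\le F(B+he_j)$ for all $j\in[p]$ and $h\in\R$.
\end{definition}

As a function of $u=\beta_j$ alone, $F/d$ equals a constant plus
\begin{equation}\label{phi}
\phi(u)=\tfrac12u^2-zu+\kappa|u|+\tfrac12t^2\,\mathbf 1[u\ne0],\qquad z=z_j(\beta).
\end{equation}
The minimizer of $\phi$ is $z-\kappa\sign(z)$ if $|z|>\tau$, and $0$ if $|z|<\tau$. Both values are minimizers if $|z|=\tau$. Therefore, $B$ is a CW minimum iff
\begin{equation}\label{cw}
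g_j(B)=0\ \text{ and }\ |B_j|\ge t\quad\text{for }j\in\Supp(B),\qquad |z_j(B)|\le\tau\quad\text{for }j\notin\Supp(B).
\end{equation}
In particular, every CW minimum is a stationary solution.

\section{Algorithms}
Section~\ref{sec:cd} describes a family of exact CD methods and proves our main convergence results. Section~\ref{sec:plain} examines what happens when spacer steps are omitted.

\subsection{Coordinate Descent in an Arbitrary Order}\label{sec:cd}
Iteration $k$ produces $\beta^{k+1}$ from $\beta^k$ by updating one coordinate $j=j_k$. With $z=z_j(\beta^k)$, a \emph{regular update} minimizes $F$ in that coordinate:
\begin{equation}\label{update}
\beta^{k+1}_j=\begin{cases}z-\kappa\sign(z)&\text{if }|z|\ge\tau,\\0&\text{if }|z|<\tau.\end{cases}
\end{equation}
Ties go to the nonzero value, as in \cite{HM}. A \emph{spacer update} is allowed only if $\beta^k_j\ne0$. It minimizes $f$ instead, so that $\beta_j^{k+1}=\sign(z)\max\{|z|-\kappa,0\}$. A \emph{spacer step} is a run of consecutive spacer updates, one for each coordinate in the current support. We call an update an \emph{entry} if it adds $j$ to the support, and an \emph{exit} if it removes $j$.

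\begin{definition}[CD Sequence]
A CD sequence is an infinite sequence $\{\beta^k\}$, generated from any $\beta^0\in\R^p$ by regular and spacer updates, in which every coordinate receives infinitely many regular updates.
\end{definition}

There is no bound on the time between two visits to a coordinate. \emph{Plain cyclic CD} uses only regular updates, in the order $1,\dots,p,1,\dots,p,\dots$. Algorithm~1 of \cite{HM}, called CDSS, follows the same order and inserts a spacer step whenever some support has been produced by another $Cp$ regular updates, where $C$ is a fixed positive integer. There are finitely many supports, so CDSS takes infinitely many spacer steps.

\subsubsection{Convergence Analysis}
Throughout this section, $X$, $y$ and the regularization parameters are arbitrary, and $\{\beta^k\}$ is any CD sequence. We first state three lemmas on its behavior. The first bounds the decrease $D_k=(F(\beta^k)-F(\beta^{k+1}))/d$.

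\begin{lemma}\label{lem:descent}
Let $j=j_k$, $u=\beta_j^k$, $u^+=\beta_j^{k+1}$ and $z=z_j(\beta^k)$. Then $D_k\ge0$, $\sum_kD_k<\infty$, and:
\begin{enumerate}
\item If $u\neq0$ and $u^+\ne0$, then $D_k\ge\frac12(u^+-u)^2$.
\item At an entry, $D_k\ge\frac12(|u^+|-t)^2$.
\item At a regular exit, $D_k=\frac12(|u|-t)^2+|u|(\tau-\sigma z)$, where $\sigma=\sign(u)$ and $\tau-\sigma z>0$.
\item At a spacer exit, $D_k\ge\frac12t^2$.
\end{enumerate}
\end{lemma}

The first term in Part~3 is the bound used in \cite{HM}; we will need both terms. Lemma~\ref{lem:descent} shows that the only large moves late in the sequence are jumps of size about $t$. The next lemma says that the sequence always converges once these jumps are subtracted.

\begin{lemma}\label{lem:split}
Let $s^k=\sign(\beta^k)$ and $\gamma^k=\beta^k-ts^k$. Then $\sum_k\|\gamma^{k+1}-\gamma^k\|<\infty$. Define
\[
\bar\gamma=\lim_k\gamma^k,\qquad x^k=\bar\gamma+ts^k,\qquad\delta^k=\beta^k-x^k,
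\]
so that $\delta^k\to0$. There is an integer $N$ such that $\{x^k:k\ge N\}$ is the set of limit points of $\{\beta^k\}$, and the following hold for all $k\ge N$:
\begin{enumerate}
\item Either $s^{k+1}=s^k$, or iteration $k$ is a regular entry or a regular exit.
\item If $s_j^k=0$, then $\bar\gamma_j=0$ and $\delta_j^k=0$. Moreover, $\sign(x^k)=s^k$, and the nonzero entries of $x^k$ have magnitude at least $t$.
\item If $j=j_k$, $l\in\{k,k+1\}$ and $s_j^l\ne0$, then $g_j(x^l)=0$.
\end{enumerate}
\end{lemma}

It remains to decide whether $x^k$ keeps moving among the limit points. For this we use the linear term in the expansion of $f/d$ around $x^k$:
\[
\ell_k:=\langle g(x^k),\,\beta^k-x^k\rangle .
\]
This term turns out to be a descent function in its own right. Its role resembles that of the energy of a symmetric threshold network \cite{GFP}.

\begin{lemma}\label{lem:ell}
We have $\ell_k\to0$. For $k\ge N$, $j=j_k$ and $z=z_j(\beta^k)$,
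\[
\ell_k-\ell_{k+1}=\begin{cases}
0&\text{if the support does not change},\\
t(s_j^{k+1}z-\tau)\ge0&\text{at an entry},\\
t(\tau-s_j^kz)>0&\text{at an exit}.
\end{cases}
\]
Consequently, if the support changes infinitely often, then $\ell_k>0$ for all $k\ge N$.
\end{lemma}

Since $\ell_k=0$ whenever $x^k$ is stationary, we obtain the following criterion.

\begin{theorem}\label{thm:criterion}
Every CD sequence is bounded and has finitely many limit points. Moreover, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item Some limit point is a stationary solution.
\item The support of $\beta^k$ is constant for all large $k$.
\item $\sum_k\|\beta^{k+1}-\beta^k\|<\infty$, the limit $B$ is a CW minimum, and $\Supp(\beta^k)=\Supp(B)$ for all large $k$.
\end{enumerate}
\end{theorem}

Condition (i) is easy to enforce, and this leads to our main theorem.

\begin{theorem}\label{thm:main}
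Let $X$, $y$, $\beta^0$, $\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$ be arbitrary.
\begin{enumerate}
\item If a CD sequence contains infinitely many spacer steps, then its support stabilizes at some set $S$ after finitely many iterations. The sequence has finite length and converges to a CW minimum with support $S$. In particular, this holds for CDSS.
\item The same conclusions hold almost surely with regular updates only, if the coordinates are drawn independently from a fixed distribution with full support on $[p]$, or if each cycle follows an independent uniformly random permutation.
\end{enumerate}
\end{theorem}

\begin{remark}
By Part~1, it is enough to take a spacer step after cycles $1,2,4,8,\dots$. The table of support counts kept by CDSS, whose size may be exponential in $p$, is therefore unnecessary.
\end{remark}

\begin{remark}
The tie-breaking rule is used only to make one of the two inequalities in Lemma~\ref{lem:ell} strict. All our results remain true if ties go to zero, or if ties leave the support unchanged.
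\end{remark}

\begin{remark}
The local search method CD-PSI($k$) of \cite{HM} alternates calls to CDSS with strictly improving swaps. Its finite termination \cite[Theorem~4]{HM} now holds without (A1) and (A2). Indeed, each call returns a CW minimum $B$ without increasing $F$. Since $B$ minimizes $f$ over its support, $F(B)$ is determined by $\Supp(B)$, so no support is returned twice.
\end{remark}

The next theorem gives the asymptotic rate. A \emph{pass over $S$} is a run of consecutive iterations in which every coordinate of $S$ is updated exactly once.

\begin{theorem}[Adaptation of the Gauss--Seidel bound in \cite{Oswald,OZ}]\label{thm:rate}
Suppose that the conditions of Theorem~\ref{thm:criterion} hold and $S=\Supp(B)\ne\emptyset$. Let $\mu$ and $\Lambda$ be the smallest nonzero eigenvalue and the largest eigenvalue of $G_S$. Every sufficiently late pass over $S$, leading from $\beta^k$ to $\beta^l$, satisfies
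\[
F(\beta^l)-F(B)\le\left(1-\frac{\mu}{\big(1+\frac12\Lambda\lceil\log_2|S|\rceil\big)^2}\right)\big(F(\beta^k)-F(B)\big).
\]
\end{theorem}

This factor is never larger than the factor $1-\lambda_{\min}(G_S)/(2+2|S|\Lambda^2)$ of \cite[Theorem~3]{HM}, and it stays below one when $G_S$ is singular.

\subsection{Coordinate Descent without Spacer Steps}\label{sec:plain}
We now give three situations in which a deterministic order needs no spacer steps.

\begin{theorem}\label{thm:plain}
The conditions of Theorem~\ref{thm:criterion} hold in each of the following cases:
\begin{enumerate}
\item The method is plain cyclic CD and $p\le4$.
\item The method is plain cyclic CD, and $X$ has the following property: for $i\in[p]$ and $\Delta\in\{0,\pm1\}^p$, the sum $\sum_{j\ne i}\Delta_j\langle X_i,X_j\rangle$ vanishes only if all its terms vanish.
\item The CD sequence is arbitrary, $y$ lies outside a finite union of affine hyperplanes determined by $(X,\lambda_0,\lambda_1,\lambda_2)$, and either $\lambda_2>0$ or (A1) and (A2) hold.
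\end{enumerate}
\end{theorem}

\begin{remark}
For $n\ge2$, the property in Part~2 holds almost surely if $X$ is obtained by normalizing the columns of a random matrix with a density. It then covers all responses, parameters and initializations at once. Part~3 shows that under the hypotheses of \cite{HM}, spacer steps can be omitted for almost every response.
\end{remark}

Our last theorem shows that the bound $p\le4$ is sharp, and that the exceptional sets in Parts~2 and~3 cannot be removed.

\begin{theorem}\label{thm:example}
Fix $p\ge5$, $\lambda_0>0$, $\lambda_1,\lambda_2\ge0$ and $\epsilon>0$. There exist an invertible $X\in\R^{p\times p}$ with unit columns and $\|X^TX-I\|<\epsilon$, and a response $y$, such that for every $\beta^0$ in a neighborhood of $0$:
\begin{enumerate}
\item Plain cyclic CD changes its support in every cycle and never meets a tie in \eqref{update}.
\item The iterates have exactly four limit points, and none of them is a stationary solution.
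\end{enumerate}
\end{theorem}

These instances satisfy (A1) and (A2), and $f$ is strongly convex. In the construction, two features enter during odd cycles and leave during even cycles. Their jumps cancel as seen from each of three other features at the moment that feature is updated. The small errors in those three coefficients oscillate, and this pushes the two features back and forth across the threshold.

\section{Conclusion}
We showed that exact CD for $L_0$-regularized least squares converges to a CW minimum precisely when it has a stationary limit point. As a result, the guarantees of \cite{HM} hold for all data and initializations, in any order, and with arbitrarily rare spacer steps. Randomization can replace the spacer steps, while plain cyclic CD can fail as soon as there are five features. Our rate is asymptotic, like that of \cite{HM}: we do not bound the number of iterations before the support stabilizes.

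\appendix
\section{Appendix: Proofs and Technical Details}

\subsection{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
We have $D_k=\phi(u)-\phi(u^+)$, with $\phi$ as in \eqref{phi}. Let $\phi_0$ be $\phi$ without its last term. It is $1$-strongly convex.

In Part~1, $u^+$ minimizes $\phi_0$, so $D_k=\phi_0(u)-\phi_0(u^+)\ge\frac12(u^+-u)^2$. In Part~2, $|u^+|=|z|-\kappa\ge t$, so $D_k=\frac12(|u^+|^2-t^2)\ge\frac12(|u^+|-t)^2$. In Part~3, $D_k=\frac12u^2-\sigma z|u|+\kappa|u|+\frac12t^2$, which rearranges to the stated expression, and $|z|<\tau$. In Part~4, $0$ minimizes $\phi_0$, so $D_k\ge\frac12t^2$. In the only remaining case, $u=u^+=0$ and $D_k=0$. Summability follows from $F\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
We need two auxiliary lemmas. Let $a_1,\dots,a_p$ be the columns of $G^{1/2}$, which are unit vectors, and let $P_j$ be the orthogonal projection onto $a_j^\perp$. For $J\subseteq[p]$, let $E_J=\mathrm{span}\{a_j:j\in J\}$. There are finitely many sets $J$, so there is a constant $c\ge1$ with
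\begin{equation}\label{norm}
\|w\|\le c\max_{j\in J}|\langle a_j,w\rangle|\qquad\text{for all }J\ne\emptyset\text{ and }w\in E_J.
\end{equation}
A \emph{stretch} is a finite run of consecutive steps of a sequence. The first lemma is a special case of a theorem in \cite{GT}.

\begin{lemma}\label{lem:proj}
There is a constant $K_0$ such that $\sum_k\|w^{k+1}-w^k\|\le K_0\|w^0\|$ whenever $w^{k+1}=P_{j_k}w^k$ for all $k$.
\end{lemma}
\begin{proof}
For a stretch, let $q$ be the sum of its squared step lengths. By Pythagoras, $q$ is the decrease in $\|w\|^2$ along the stretch. We show by induction on $r$ that a stretch using at most $r$ distinct indices has length at most $C_r\sqrt q$, starting from $C_0=0$. Then $K_0=C_p$ will do.

Suppose the stretch uses the index set $J$, with $|J|=r$. The component of $w$ orthogonal to $E_J$ does not affect the steps, so we may assume $w\in E_J$. Cut the stretch into rounds, each ending as soon as it has used all of $J$. The last round may be incomplete. Let $q_i$ be the sum of squared step lengths in round $i$, and let $C'=C_{r-1}+1$. A round without its last step uses at most $r-1$ indices, so round $i$ has length at most $C'\sqrt{q_i}$.

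During a complete round, each $\langle a_j,w\rangle$ with $j\in J$ vanishes at some time. By \eqref{norm}, $\|w\|\le cC'\sqrt{q_i}$ at the start of that round. Hence $Q_i:=\sum_{h\ge i}q_h\le(cC')^2q_i$, which gives $Q_{i+1}\le\theta^2Q_i$ with $\theta=\sqrt{1-(cC')^{-2}}<1$. The length of the stretch is therefore at most $C'\sum_i\sqrt{Q_i}\le C'\sqrt q/(1-\theta)$.
\end{proof}

The second lemma allows summable errors and several parallel hyperplanes in each direction.

\begin{lemma}\label{lem:grid}
For every finite nonempty set $V\subset\R$, there are constants $\epsilon_0,K>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $v^{k+1}=v^k+\alpha_ka_{j_k}$ for $0\le k<m$, where
\[
\max_k|\alpha_k|\le\epsilon\qquad\text{and}\qquad\sum_k\dist\big(\langle a_{j_k},v^{k+1}\rangle,V\big)\le\epsilon .
\]
Then $\sum_k|\alpha_k|\le K\epsilon$.
\end{lemma}
\begin{proof}
Set $R_0=0$ and $R_r=(2c+1)(R_{r-1}+1)$. Take $\epsilon_0$ so small that distinct elements of $V$ differ by more than $(2R_p+3)\epsilon_0$.

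\textbf{Step 1.)} We show by induction that a stretch using at most $r$ indices has diameter at most $R_r\epsilon$. Let the stretch use the index set $J$, with $|J|=r$, and let $v^h$ be its first point at which all of $J$ has been used. The part up to $v^h$ has diameter at most $(R_{r-1}+1)\epsilon$.

Consider a point $v^k$ of the stretch with $k\ge h$, and let $j\in J$. The steps since the last use of $j$ involve at most $r-1$ indices, so $\langle a_j,v^k\rangle$ is within $(R_{r-1}+1)\epsilon$ of an element of $V$. The elements obtained for $k$ and $k+1$ differ by at most $(2R_{r-1}+3)\epsilon$, so they coincide. Thus $\langle a_j,v^k\rangle$ stays in an interval of length $2(R_{r-1}+1)\epsilon$. Differences of points of the stretch lie in $E_J$, so by \eqref{norm} the part from $v^h$ onward has diameter at most $2c(R_{r-1}+1)\epsilon$. Adding the two bounds completes the induction.

\textbf{Step 2.)} Let $J$ now be the set of all indices used. If $j_k=j$, Step~1 shows that the element of $V$ nearest to $\langle a_j,v^{k+1}\rangle$ is within $(R_p+1)\epsilon$ of $\langle a_j,v^0\rangle$. It therefore depends only on $j$, and we call it $\omega_j$.

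The vector $\omega\in V^J$ is within $(R_p+1)\epsilon$, in the maximum norm, of the subspace $\{(\langle a_j,v\rangle)_{j\in J}:v\in\R^p\}$. There are finitely many pairs $(J,\omega)$. After decreasing $\epsilon_0$, we may thus conclude that $\omega$ belongs to this subspace. So there is $\bar v\in v^0+E_J$ with $\langle a_j,\bar v\rangle=\omega_j$ for all $j\in J$, and \eqref{norm} gives $\|v^0-\bar v\|\le c(R_p+1)\epsilon$.

\textbf{Step 3.)} The vectors $w^k=v^k-\bar v$ satisfy
\[
w^{k+1}=P_{j_k}w^k+\zeta_ka_{j_k},\qquad \zeta_k=\langle a_{j_k},v^{k+1}\rangle-\omega_{j_k},\qquad\sum_k|\zeta_k|\le\epsilon .
\]
By linearity, $\{w^k\}$ is a sum of sequences of exact projections: one starts from $w^0$, and for each $k$ one starts from $\zeta_ka_{j_k}$ at time $k+1$. Lemma~\ref{lem:proj} gives
\[
\sum_k|\alpha_k|\le K_0\|w^0\|+(K_0+1)\sum_k|\zeta_k|\le\big(K_0c(R_p+1)+K_0+1\big)\epsilon.\qedhere
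\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We apply Lemma~\ref{lem:grid} with
\[
V=\big\{b_i+t(Ws)_i-t\sigma-\kappa\sigma' : i\in[p],\ s\in\{0,\pm1\}^p,\ \sigma,\sigma'\in\{\pm1\}\big\}.
\]
Choose $0<\epsilon\le\min\{\epsilon_0,t/2\}$ with $K\epsilon<t/2$, and then $N_0$ with $\sum_{k\ge N_0}D_k\le\epsilon^2/2$. In the notation of Lemma~\ref{lem:descent}, the following hold from iteration $N_0$ on:
\begin{enumerate}[label=(\alph*)]
\item Spacer updates do not change the support.
\item If $u,u^+\ne0$, then $|u^+-u|\le\epsilon$. If this update is regular, then $|u^+|\ge t$, so $u$ has the sign of $u^+$ and $|u|\ge t/2$.
\item At an entry, $0\le|u^+|-t\le\epsilon$.
\item At an exit, $\big||u|-t\big|\le\sqrt{2D_k}\le\epsilon$. Hence $|u|\ge t/2$ and $0\le\tau-\sigma z\le2D_k/t$.
\end{enumerate}

\textbf{Finite length.} A long run of spacer updates might in principle change a sign, so we first use signs that ignore these updates. Let $\hat s^{N_0}=s^{N_0}$. At a regular update of $j$, set $\hat s_j^{k+1}=s_j^{k+1}$, and leave $\hat s$ unchanged otherwise. By (a), $\hat s^k$ and $s^k$ have the same support. Put $\hat\gamma^k=\beta^k-t\hat s^k$ and $v^k=G^{1/2}\hat\gamma^k$. With $j=j_k$ and $z=z_j(\beta^k)=z_j(\beta^{k+1})$, we have $v^{k+1}=v^k+\alpha_ka_j$, where $\alpha_k=\hat\gamma_j^{k+1}-\hat\gamma_j^k$, and
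\[
\langle a_j,v^{k+1}\rangle=(G\hat\gamma^{k+1})_j=b_j+t(W\hat s^{k+1})_j+\hat\gamma^{k+1}_j-z .
\]
If $u^+\ne0$, then $\hat\gamma_j^{k+1}-z=-t\hat s_j^{k+1}-\kappa s_j^{k+1}$, so this inner product lies in $V$. At an exit, $\hat\gamma_j^{k+1}-z=-\sigma\tau+\sigma(\tau-\sigma z)$, so by (d) it lies within $2D_k/t$ of $V$. We discard the iterations with $u=u^+=0$, which change nothing. Over the remaining iterations, the distances to $V$ sum to at most $\epsilon^2/t\le\epsilon$.

We claim that $|\alpha_k|\le\epsilon$ for all $k\ge N_0$. Suppose this holds for the iterations $N_0,\dots,k-1$. Then Lemma~\ref{lem:grid} gives
\begin{equation}\label{short}
\sum_{N_0\le i<k}\|\hat\gamma^{i+1}-\hat\gamma^i\|\le K\epsilon<t/2 .
\end{equation}
If iteration $k$ is a spacer update or an entry, the claim follows from (b) or (c). It remains to treat a regular update with $u\ne0$, for which $|u|\ge t/2$ by (b) and (d). Let $l\in[N_0,k]$ be the last time at which $\hat s_j$ was set, so that $\hat s_j^k=\sign(\beta_j^l)$. Since $\hat s_j$ is constant on $[l,k]$, inequality \eqref{short} gives $|u-\beta_j^l|<t/2\le|u|$. Thus $\hat s_j^k=\sign(u)$. If $u^+\neq0$, then $\alpha_k=u^+-u$ by (b). If $u^+=0$, then $|\alpha_k|=\big||u|-t\big|$. In both cases $|\alpha_k|\le\epsilon$, which proves the claim.

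Hence \eqref{short} holds for all $k$. Once every coordinate has had a regular update after $N_0$, each nonzero $\beta_j^k$ differs by less than $t/2$ from the output of its latest regular update, which has magnitude at least $t$. From then on, $\hat s^k=s^k$ and all nonzero coefficients exceed $t/2$ in magnitude. In particular, $\gamma^k=\hat\gamma^k$ for large $k$, and $\{\gamma^k\}$ has finite length.

\textbf{Part 1.)} For large $k$, (b) and $|u|>t/2$ show that an update between nonzero values preserves the sign. Together with (a), this proves Part~1.

\textbf{Part 2.)} Take $N$ so large that Part~1 holds and every $s^k$ with $k\ge N$ occurs infinitely often. Since $\beta^k=\bar\gamma+ts^k+o(1)$, the limit points are exactly the vectors $x^k$ with $k\ge N$.

If $s_j^k=0$ for some $k\ge N$, then $\gamma_j^l=0$ for infinitely many $l$. So $\bar\gamma_j=0$ and $x_j^l=ts_j^l$ for all $l$. Otherwise, by Part~1, $s_j^k$ equals a constant $\sigma\neq0$ for $k\ge N$. We have $\sigma\gamma_j^k\ge0$ after each regular update of $j$, so $\sigma\bar\gamma_j\ge0$ and $\sigma x_j^k\ge t$.

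\textbf{Part 3.)} If $s_j^{k+1}\ne0$, then $g_j(\beta^{k+1})=0$ by the update formulas. At an exit, $g_j(\beta^k)=\sigma\big((|u|-t)+(\tau-\sigma z)\big)$, which tends to zero by (d). By Part~2, $g(x^l)-g(\beta^l)=-G\delta^l\to0$. The vectors $g(x^l)$ take finitely many values. After increasing $N$, we therefore have $g_j(x^{k+1})=0$ in the first case and $g_j(x^k)=0$ in the second. Finally, if $s_j^k$ and $s_j^{k+1}$ are both nonzero, then $x^k=x^{k+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ell}}
\begin{proof}
Since $g(x^k)$ takes finitely many values and $\delta^k\to0$, we have $\ell_k\to0$. Fix $k\ge N$. The $j$th term of $\langle g(x^l),\delta^l\rangle$ is zero for both $l=k$ and $l=k+1$. Indeed, Lemma~\ref{lem:split} gives $\delta_j^l=0$ if $s_j^l=0$, and $g_j(x^l)=0$ otherwise.

Let $\Delta=s_j^{k+1}-s_j^k$. For $i\ne j$, we have $\delta_i^{k+1}=\delta_i^k$ and
\begin{equation}\label{jump}
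g_i(x^{k+1})=g_i(x^k)-tW_{ij}\Delta .
\end{equation}
Since $W$ is symmetric with zero diagonal, it follows that
\[
\ell_k-\ell_{k+1}=t\Delta\,(W\delta^k)_j=t\Delta\,\big(z-z_j(x^k)\big).
\]
If the support does not change, then $\Delta=0$. Otherwise $\bar\gamma_j=0$, and one of $x^k,x^{k+1}$ has $j$th entry $\sigma t$ with $\sigma=\pm1$. At that point $g_j$ vanishes, which gives $z_j(x^k)=z_j(x^{k+1})=\sigma\tau$. We have $\Delta=\sigma$ at an entry and $\Delta=-\sigma$ at an exit. This yields the stated formulas, and their signs follow from \eqref{update}.

If the support changes infinitely often, then there are infinitely many exits. The sequence $\{\ell_k\}_{k\ge N}$ is then nonincreasing, decreases strictly infinitely often, and tends to zero. So all its terms are positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:split}.

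Suppose (i) holds. Then $x^k$ is stationary for some $k\ge N$. The vector $g(x^k)$ vanishes on $\Supp(x^k)$ and $\delta^k$ vanishes outside it, so $\ell_k=0$. Lemma~\ref{lem:ell} now gives (ii).

Suppose (ii) holds. By Lemma~\ref{lem:split}, $s^k$ is eventually constant. So $\beta^k=\gamma^k+ts^k$ has finite length, and its limit $B$ equals $x^k$ for all large $k$. By Parts~2 and~3 of that lemma, $B$ has the same support as $\beta^k$, and $g_j(B)=0$ and $|B_j|\ge t$ on this support. For $j$ outside the support, $|z_j(\beta^k)|\le\tau$ at every late regular update of $j$, so $|z_j(B)|\le\tau$. By \eqref{cw}, (iii) holds.

Finally, (iii) implies (i) because CW minima are stationary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
In both parts we verify condition (i) of Theorem~\ref{thm:criterion}.

\textbf{Part 1.)} Consider a spacer step that begins after iteration $N$. By Part~1 of Lemma~\ref{lem:split}, $x^k$ equals a fixed limit point $B$ throughout this step. Every coordinate of $\Supp(B)$ is updated during the step, so Part~3 of the same lemma shows that $B$ is stationary.

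\textbf{Part 2.)} Almost surely, every coordinate is selected infinitely often, so the iterates form a CD sequence. Let $\Gamma(\beta)=F(\beta)-\min_{j,h}F(\beta+he_j)$. There is $\pi>0$ such that at each iteration $0,p,2p,\dots$, every coordinate has probability at least $\pi$ of being selected, given the past. The expected decrease of $F$ at iteration $mp$ is then at least $\pi\,\mathbb E\,\Gamma(\beta^{mp})$. Hence $\sum_m\mathbb E\,\Gamma(\beta^{mp})\le F(\beta^0)/\pi$, and $\Gamma(\beta^{mp})\to0$ almost surely.

On this event, pass to a subsequence of the times $k=mp$ along which $x^k$ equals a fixed limit point $B$. Let $j\in\Supp(B)=\Supp(\beta^k)$ and $h\in\R$. Changing $\beta_j^k$ cannot enlarge the support, so $f(\beta^k)-f(\beta^k+he_j)\le\Gamma(\beta^k)$. In the limit, $f(B)\le f(B+he_j)$ for all $h$, and therefore $g_j(B)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
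\begin{proof}
For large $k$, $\sign(\beta^k)=\sign(B)$. With $\delta=(\beta^k-B)_S$, stationarity of $B$ gives $F(\beta^k)-F(B)=\frac d2\delta^TG_S\delta$. An update of $j\in S$ subtracts $(G_S\delta)_j$ from $\delta_j$ and lowers $\delta^TG_S\delta$ by the square of this amount. Updates outside $S$ change nothing.

Order $S$ as in the pass, and let $L$ be the strictly lower triangular part of $G_S$. If $\delta$ is the error at the start of the pass and $h$ is the total displacement, then $(I+L)h=-G_S\delta$. The decrease in $\delta^TG_S\delta$ is therefore
\[
\|h\|^2\ge\frac{\|G_S\delta\|^2}{(1+\|L\|)^2}\ge\frac{\mu\,\delta^TG_S\delta}{(1+\|L\|)^2}.
\]
Halving $S$ recursively writes $L$ as a sum of $\lceil\log_2|S|\rceil$ matrices. Each consists of off-diagonal blocks of $G_S$ that occupy disjoint rows and disjoint columns. Every such block is also a block of $G_S-\frac\Lambda2I$, whose norm is at most $\Lambda/2$. Hence $\|L\|\le\frac12\Lambda\lceil\log_2|S|\rceil$.
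\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}
\begin{proof}
In each part, we suppose that the support changes infinitely often and reach a contradiction. For all $k\ge N$, we then have $\ell_k>0$, and $x^k$ is not stationary.

\textbf{Part 1.)} We may assume $p=4$. Indeed, we can append zero rows to $X$ and $y$, and add orthonormal columns supported on the new rows. The new coefficients start at zero and stay there.

All iterations below are taken well after $N$. Let $\sigma_m$ and $\eta_m$ be the entries of $s^{m+1}$ and $\delta^{m+1}$ in coordinate $j_m$, and put
\[
\Delta_m=\sigma_m-\sigma_{m-4},\qquad w_m=W_{j_m,j_{m+1}},\qquad h_m=W_{j_m,j_{m+2}},\qquad L_m=\ell_{m+1}/t>0 .
\]
Here $w_m$ has period $4$ and $h_m$ has period $2$. By Lemma~\ref{lem:split}, $\Delta_m\ne0$ only if exactly one of $\sigma_{m-4},\sigma_m$ is zero. Also, $\sigma_m=0$ implies $\eta_m=0$ and $\bar\gamma_{j_m}=0$. Since all updates are regular,
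\begin{equation}\label{pos}
\bar\gamma_{j_m}=0\quad\Longrightarrow\quad\sigma_m\eta_m\ge0 .
\end{equation}
By Part~3 of Lemma~\ref{lem:split}, for a coordinate $i$ in the support, $g_i(x^k)$ vanishes just after the latest update of $i$ and just before its next update. So $j_m$ and $j_{m+1}$ contribute nothing to $\ell_{m+1}$, and \eqref{jump} gives the other two contributions:
\begin{equation}\label{Lm}
L_m=w_{m+1}\Delta_{m+1}\eta_{m-2}-w_{m-1}\Delta_m\eta_{m-1}.
\end{equation}
If $\sigma_m\ne0$, the same observation and the equation $(G\delta^{m+1})_{j_m}=0$ give, respectively,
\begin{align}
&w_m\Delta_{m+1}+h_m\Delta_{m+2}+w_{m-1}\Delta_{m+3}=0,\label{cancel}\\
&\eta_m=w_{m-1}\eta_{m-1}+h_m\eta_{m-2}+w_m\eta_{m-3}.\label{eta}
\end{align}

Take a late $m$ with $\sigma_m=0$. Then $L_{m+1}>0$ forces $\Delta_{m+2}\ne0$, so $\sigma_{m-2}=0$ or $\sigma_{m+2}=0$. After shifting the time index, we may assume $\sigma_0=\sigma_2=0$. Now \eqref{Lm} gives
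\[
L_1=w_2\Delta_2\eta_{-1},\qquad L_3=w_0\Delta_4\eta_1,\qquad L_4=-w_3\Delta_4\eta_3 .
\]
These numbers are positive. Thus $\Delta_2=-\sigma_{-2}\ne0$, $\Delta_4=\sigma_4\ne0$, $\sigma_1\ne0$ and $\sigma_{-1}=\sigma_3\ne0$. In particular, $\Delta_3=0$. At $m=3$, equations \eqref{cancel} and \eqref{eta} become
\begin{equation}\label{three}
w_3\Delta_4+h_1\Delta_5+w_2\Delta_6=0,\qquad\eta_3=h_1\eta_1 .
\end{equation}
If $\Delta_5\ne0$, then $\sigma_5=0$ and $\Delta_5=-\sigma_1$. So \eqref{pos} gives $\Delta_5\eta_1\le0$ in all cases. Multiplying the first equation of \eqref{three} by $\eta_3$, we get
\begin{equation}\label{six}
w_2\Delta_6\eta_3=L_4-h_1^2\Delta_5\eta_1>0 .
\end{equation}
Hence coordinate $j=j_2$ exits at iteration $2$ and enters at iteration $6$.

We next show that $\Delta_6=-\Delta_2$. As in the proof of Lemma~\ref{lem:ell}, $z_j(x^2)=-\tau\Delta_2$ and $z_j(x^6)=\tau\Delta_6$. Subtracting and using $\Delta_3=0$ gives
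\[
\tau(\Delta_2+\Delta_6)=t(h_0\Delta_4+w_1\Delta_5).
\]
Recall that $\tau\ge t$ and that the entries of $W$ have magnitude at most $1$. So $\Delta_6=\Delta_2$ would force $|h_0|=|w_1|=|\Delta_5|=1$. The columns $X_{j_0},X_{j_1},X_{j_2}$ would then agree up to sign, giving $|w_3|=|h_1|=|w_2|$. The first equation of \eqref{three} would be a vanishing sum of three nonzero terms of equal magnitude, which is impossible.

Therefore $\Delta_6=-\Delta_2$. Comparing \eqref{six} with $L_1>0$ shows that $\eta_{-1}\eta_3<0$. Since $\sigma_{-1}=\sigma_3$, \eqref{pos} implies $\bar\gamma_{j_3}\ne0$. This coordinate never exits again, so $\Delta_7=0$ and $L_7=w_0\Delta_8\eta_5$. Positivity of $L_7$ gives $\sigma_5\ne0$ and $\Delta_8=-\sigma_4$. By \eqref{eta} and \eqref{three}, $\eta_5=w_0\eta_4+h_1^2\eta_1$. Consequently,
\[
L_7=-w_0^2\,\sigma_4\eta_4-h_1^2L_3\le0,
\]
where we used \eqref{pos} and $\sigma_0=0$. This is a contradiction.

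\textbf{Part 2.)} Take $k\ge N+p$ and $i\in\Supp(x^k)$ with $g_i(x^k)\ne0$. Let $l$ be the last iteration before $k$ that updates $i$, so that $l+1\le k\le l+p$. By Lemma~\ref{lem:split}, $g_i(x^{l+1})=g_i(x^{l+p})=0$. Between these times, every other coordinate is updated once, so $\Delta=s^{l+p}-s^{l+1}$ belongs to $\{0,\pm1\}^p$. By \eqref{jump}, $\sum_{j\ne i}W_{ij}\Delta_j=0$. The hypothesis on $X$ makes every term of this sum zero. But $g_i(x^k)$ equals $-t$ times a partial sum of the same terms, a contradiction.

\textbf{Part 3.)} Let $P=\Supp(\bar\gamma)$, and let $j$ be a coordinate that exits infinitely often. Then $j\notin P$, and $P\cup\{j\}\subseteq\Supp(\beta^k)$ just before a late exit of $j$. Under (A2), descent gives $\|\beta^k\|_0\le\min\{n,p\}$. So either $\lambda_2>0$, or the columns indexed by $P\cup\{j\}$ are linearly independent by (A1). In both cases $G_P$ is invertible, and the vector
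\[
\nu=X_j-X_P(X_P^TX_P+2\lambda_2I)^{-1}X_P^TX_j
\]
is nonzero. Indeed, for $\lambda_2>0$ it equals $2\lambda_2(X_PX_P^T+2\lambda_2I)^{-1}X_j$, and for $\lambda_2=0$ it is the residual of $X_j$ on $X_P$. (If $P=\emptyset$, then $\nu=X_j$.)

For each $i\in P\cup\{j\}$, Lemma~\ref{lem:split} provides a time $l\ge N$ with $g_i(x^l)=0$. Thus $(G\bar\gamma)_i=b_i+c_i$, where $c_i=-t(Gs^l)_i-\kappa s_i^l$ lies in a finite set that does not depend on $y$. Eliminating $\bar\gamma_P$ from these equations gives
\[
\langle\nu,y\rangle=X_j^TX_PG_P^{-1}c_P-d\,c_j .
\]
There are finitely many choices of $P$, $j$ and the numbers $c_i$. Each defines an affine hyperplane, and we have a contradiction if $y$ lies outside their union.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}
\begin{proof}
It suffices to treat $p=5$. For larger $p$, we take the direct sum of $X$ with an identity matrix and pad $y$ with zeros. The new coefficients are set to zero in the first cycle and never affect the others.

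For a small $\rho>0$, let
\[
W=\rho\begin{pmatrix}
0&1&-1&-1&1\\
1&0&1&-2&-1\\
-1&1&0&1&0\\
-1&-2&1&0&1\\
1&-1&0&1&0
\end{pmatrix},\qquad X=(I-dW)^{1/2}.
\]
For small $\rho$, the matrix $X$ is invertible, has unit columns, and satisfies $\|X^TX-I\|<\epsilon$. Any vector $b$ is realized by $y=dX^{-1}b$.

\textbf{Step 1.)} We first describe the intended orbit. Let $x=(-2t,\,x_2,\,0,\,-2t,\,0)$, where $x_2\le-2t$ will be fixed in Step~4. Choose $b$ so that
\[
z_1(x)=x_1-\kappa,\qquad z_2(x)=x_2-\kappa,\qquad z_4(x)=x_4-\kappa-\rho t,\qquad z_3(x)=z_5(x)=\tau .
\]
A \emph{period} consists of two cycles, that is, ten updates, and begins with $\beta_3=\beta_5=0$. We attach a reference point to each update:
\[
\begin{array}{l|c|c|c|c}
\text{updates}&1,2,3&4,5&6,7,8&9,10\\\hline
\text{coordinates}&1,2,3&4,5&1,2,3&4,5\\
\text{reference point}&x&x+te_3&x+te_3+te_5&x+te_5
\end{array}
\]
We have $W_{13}+W_{15}=W_{23}+W_{25}=W_{35}=0$ and $W_{43}=W_{45}=\rho$. So at the reference point of any update of $j$, the value of $z_j$ is $x_j-\kappa$ if $j\in\{1,2,4\}$, and $\tau$ if $j\in\{3,5\}$.

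Let $r_m$ be the actual value of $z_j$ at update $m$ minus this reference value, and suppose that
\begin{equation}\label{pattern}
|r_m|<t\quad(1\le m\le10),\qquad r_3>0,\quad r_5>0,\quad r_8<0,\quad r_{10}<0 .
\end{equation}
Then an update of $j\in\{1,2,4\}$ returns $x_j+r_m$. Updates $3$ and $5$ are entries that return $t+r_m$, and updates $8$ and $10$ are exits. No tie occurs, and the period ends with $\beta_3=\beta_5=0$.

\textbf{Step 2.)} Each $r_m$ is the $j$th entry of $W$ times the deviation of the current iterate from the reference point. In terms of the iterate $\beta$ at the start of the period, put $r_0=\beta_4-x_4$. Then $r_1=\rho(\beta_2-x_2-r_0)$. As long as the earlier updates obey \eqref{pattern},
\begin{align*}
r_2&=\rho(r_1-2r_0),& r_3&=\rho(-r_1+r_2+r_0),& r_4&=\rho(-r_1-2r_2+r_3),\\
r_5&=\rho(r_1-r_2+r_4),& r_6&=\rho(r_2-r_3-r_4+r_5),& r_7&=\rho(r_6+r_3-2r_4-r_5),\\
r_8&=\rho(-r_6+r_7+r_4),& r_9&=\rho(-r_6-2r_7+r_5),& r_{10}&=\rho(r_6-r_7+r_9).
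\end{align*}
We call $(r_1,r_0)$ the \emph{state} of the period, and regard these formulas as defining linear functions of the state. If their values satisfy \eqref{pattern}, then by induction on $m$ the algorithm follows the orbit of Step~1. The next period then has the state
\[
(r_1',r_0')=\big(\rho(r_7-r_9),\,r_9\big)=:M(r_1,r_0),
\]
where the $2\times2$ matrix $M$ depends only on $\rho$. Successive substitution gives the following coefficients, each up to a factor $1+O(\rho)$:
\[
\begin{array}{c|cccccccccc}
&r_2&r_3&r_4&r_5&r_6&r_7&r_8&r_9&r_{10}&r_1'\\\hline
\text{of }r_1&\rho&-\rho&-\rho&\rho&4\rho^2&O(\rho^3)&-\rho^2&\rho^2&5\rho^3&-\rho^3\\
\text{of }r_0&-2\rho&\rho&5\rho^2&2\rho^2&-3\rho^2&\rho^2&9\rho^3&3\rho^3&-4\rho^3&\rho^3
\end{array}
\]

\textbf{Step 3.)} We now find an invariant open set of states. From the table,
\[
M=\begin{pmatrix}-\rho^3+O(\rho^4)&\rho^3+O(\rho^4)\\ \rho^2+O(\rho^3)&3\rho^3+O(\rho^4)\end{pmatrix},\qquad
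\operatorname{tr}M\sim2\rho^3,\qquad\det M\sim-\rho^5,
\]
where $\sim$ means that the ratio tends to one as $\rho\downarrow0$. For small $\rho$, the eigenvalues are real, with $\mu_\pm\sim\pm\rho^{5/2}$. The trace is positive, so $|\mu_-|<\mu_+<1$. The second row of $M$ shows that $\mu_+$ has an eigenvector $\xi_+=2t(\theta,1)$ with $\theta\sim\rho^{1/2}$. At the state $\xi_+$, the table gives
\[
r_3\sim2t\rho,\qquad r_5\sim2t\rho^{3/2},\qquad r_8\sim-2t\rho^{5/2},\qquad r_{10}\sim-8t\rho^3,
\]
and all of $r_1,\dots,r_{10}$ tend to zero with $\rho$.

Fix $\rho$ so small that, at $\xi_+$, the four sign conditions in \eqref{pattern} hold and $|r_m|<t/4$ for $1\le m\le10$. Let $\xi_-$ be an eigenvector for $\mu_-$. By linearity and continuity, there is $\eta>0$ such that \eqref{pattern} holds throughout the open set
\[
U=\{\alpha\xi_++\alpha'\xi_-:\ 0<\alpha<2,\ |\alpha'|<\eta\alpha\}.
\]
Since $|\mu_-|<\mu_+<1$, we have $MU\subseteq U$. So once a period has its state in $U$, it and all later periods obey \eqref{pattern}, and the states tend to zero.

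\textbf{Step 4.)} Set $x_2=-2t(1+\theta/\rho)$. For $\beta^0=0$, we get $r_0=2t$ and $r_1=2t\theta$, so the first state is $\xi_+\in U$. No tie occurs in the first ten updates. Hence, for all $\beta^0$ near $0$, these updates fall on the same sides of the threshold, and $\beta^{10}$ depends continuously on $\beta^0$. In particular, $\beta_3^{10}=\beta_5^{10}=0$, and the second period has its state in the open set $U$. Thus coordinates $3$ and $5$ are nonzero after every odd cycle and zero after every even cycle. The support therefore changes in every cycle after the first, and also in the first when $\beta^0=0$. (For $\beta^0\neq0$, which may already have full support, Part~1 is to be read from the second cycle on.) This proves Part~1.

The states tend to zero, so the limit points are exactly the four reference points. Coordinates $1$ and $4$ belong to the support of each, and
\[
g_4(x)=\rho t,\qquad g_1(x+te_3)=\rho t,\qquad g_4(x+te_3+te_5)=-\rho t,\qquad g_1(x+te_5)=-\rho t .
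\]
So none of them is stationary, which proves Part~2.
\end{proof}

\end{document}
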